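# Minimal Concept Identification and Infinite Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the language being presented need not belong to the hypothesis class, Mukouchi proposed that a learner should find a minimal hypothesis containing it, provided one exists. Jain showed that such a learner cannot always be made reliable. We determine how hard this kind of learning is, for arbitrary target languages and for learners that may use oracles.

Our main result is that behaviorally correct identification of minimal concepts, with two or more anomalies allowed, is the same problem as winning a $\Sigma^0_5$ game. Each such game yields an automatic family whose learners are computed by exactly the oracles that compute a winning strategy. Conversely, each indexed family yields such a game. Hence some automatic family has a learner, although this cannot be proved in second-order arithmetic. Without anomalies, deciding whether a learner exists is equivalent to deciding the winner of games whose payoff is the union of a $\Sigma^0_3$ set and a $\Pi^0_3$ set. If the learner must converge to a minimal concept, the oracles that suffice for all learnable indexed families are those computing every hyperarithmetical set. If it must also be reliable, they are the high oracles.

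## 1 Introduction

In Gold's model [Gol67], a learner receives the elements of a language one after another and makes a conjecture after each. Under **TxtEx**-identification the conjectures must converge to a correct one. Under behaviorally correct, or **TxtBc**, identification they need only be correct from some point on. Under $\mathbf{TxtBc}^a$-identification each may in addition be wrong on $a$ strings [CL82].

When the target belongs to a given indexed family, the theory is well understood. Angluin [Ang80] characterized **TxtEx**-identifiability by finite tell-tale sets. For automatic families, which are presented by a single finite automaton, her condition is decidable, and a recursive learner exists whenever any learner does (see [JLS12]). Even for families of recursively enumerable languages, the standard learnability problems are arithmetical [Ber14].

Mukouchi [Muk94] dropped the assumption that the target $L$ belongs to the family $\mathcal L$. A *minimal concept* of $L$ is a member of $\mathcal L$ that is minimal under inclusion among those containing $L$. The learner must find one whenever one exists. It is *reliable*, in the sense of Minicozzi [Min76], if it also signals failure whenever none exists. Mukouchi showed that several rich families can be learned reliably, and Jain [Jai98] showed that reliability is a real restriction.

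Kobayashi and Yokomori [KY95] studied best upper approximations. Freydenberger and Reidenbach [FR13] gave a tell-tale characterization for a version in which the targets also form an indexed family. Høgsgaard and Pabbaraju [HP26] recently studied a statistical version and gave a sufficient condition. In their version the learner need not settle on one minimal hypothesis, and the same will hold for our behaviorally correct criteria.

Jain's theorem raises the question of how much lies beyond reliable learning. We answer it by measuring the information a learner needs. Targets are arbitrary languages, the family itself is the hypothesis space, and learners need not be recursive.

1. For $\mathbf{TxtBc}^a$ with $a\ge2$ or $a=*$, minimal identification is equivalent, oracle by oracle, to winning $\Sigma^0_5$ games (Theorem 1). In particular, some automatic family has a learner, but none in the minimum $\beta$-model of second-order arithmetic (Corollary 1).
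2. For **TxtBc**, the existence of a learner is equivalent to winning a game whose payoff is the union of a $\Sigma^0_3$ set and a $\Pi^0_3$ set (Theorem 2).
3. For **TxtEx**, an oracle suffices for all identifiable indexed families iff it computes every hyperarithmetical set (Theorem 3).
4. For reliable learners without anomalies, **TxtBc** and **TxtEx** identify the same indexed families. An oracle suffices for all of them iff it is high, and automatic families need no oracle (Theorem 4).

The lower bounds in 1–3 hold for automatic families whose own members are **TxtEx**-identified by a recursive learner. So the whole difficulty comes from targets outside the family.

Games that one player wins in finite time have been used to design learners [BHM+21]. Learnability over an uncountable domain can be independent of set theory [BHM+19]. In Corollary 1 the domain is countable and the family is given by a finite automaton.

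The main obstacle in our proofs is that a player is bound by earlier moves, while a learner may disown any finite number of earlier conjectures. We make the conjectures finite pieces of a strategy. The data can then refute pairwise incompatible pieces outright, and can refute an increasing chain of pieces by exhibiting a play that defeats its union.

The formal development follows.

## 2 Preliminaries

$N$ is the set of natural numbers, and strings over a finite alphabet are identified with numbers. A *language* is a non-empty subset of $N$. We write $L=^aL'$ if the symmetric difference has at most $a$ elements, or is finite when $a=*$. The symbol $\subset$ denotes proper inclusion. For an infinite sequence $x$, $x[n]$ is its initial segment of length $n$. SEQ is the set of finite sequences of numbers, and $\diamond$ denotes concatenation. A *text* for $L$ is an infinite sequence $T$ whose set of entries, $\mathrm{content}(T)$, is $L$.

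A *learner* is any function from SEQ to $N\cup\{\bot\}$. The output $\bot$ never counts as correct. A *machine* is a recursive learner. An oracle $Z$ is *high* if $\emptyset''\le_T Z'$. All arithmetical and analytical classes are lightface.

An *indexed family* is a uniformly recursive sequence $\mathcal L=L_0,L_1,\dots$ of languages. It is *automatic* if its indices form an infinite regular set and a finite automaton, reading an index and a string in parallel, decides membership. Relations that are first-order definable from automatic relations are effectively automatic [KN95].

**Definition 1** [Muk94] $L_j$ is a *minimal concept* of $L$ within $\mathcal L$ iff $L\subseteq L_j$ and there is no $i$ with $L\subseteq L_i\subset L_j$. The set of such $j$ is denoted by $\mathrm{Min}(L)$.

**Definition 2** (cf. [Muk94, CL82]) Let $\mathbf M$ be a learner and $a\in N\cup\{*\}$. Below, $L$ ranges over all languages with $\mathrm{Min}(L)\ne\emptyset$, and $T$ over all texts for $L$.

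(1) $\mathbf M$ *minimally* **TxtEx**-*identifies* $\mathcal L$ iff $\mathbf M(T[n])$ always converges to an element of $\mathrm{Min}(L)$.

(2) $\mathbf M$ *minimally* $\mathbf{TxtBc}^a$-*identifies* $\mathcal L$ iff, for all such $L,T$ and all but finitely many $n$, there is a $j\in\mathrm{Min}(L)$ with $L_{\mathbf M(T[n])}=^aL_j$. We write **TxtBc** for $\mathbf{TxtBc}^0$.

$\mathcal L$ is *identifiable* under a criterion if some learner, recursive or not, meets it. An oracle $Z$ *suffices* for $\mathcal L$ if some $Z$-recursive learner does. Ordinary **TxtEx**-identification is (1) with $L$ restricted to members of $\mathcal L$.

**Definition 3** (cf. [Muk94, JKWZ03]) A learner is *reliable* iff it outputs $\bot$ infinitely often on every text for every $L$ with $\mathrm{Min}(L)=\emptyset$.

For **TxtEx** this is equivalent to the divergence required in [Muk94, Jai98]. One can output $\bot$ at every mind change, or conversely replace every $\bot$ by a mind change.

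A *game* is a set $G\subseteq\{0,1\}^N$. In each round player I chooses a bit and then player II does. Player II wins iff the resulting play is in $G$. The class $\Sigma^0_3\vee\Pi^0_3$ consists of the unions of a $\Sigma^0_3$ set and a $\Pi^0_3$ set. $\mathrm{Win}(\Gamma)$ is the set of indices of games in $\Gamma$ in which II has a winning strategy.

We may also allow numbers as moves. A move $n$ is then spelled $0^n1$ while the opponent's bits are ignored, and a player who never finishes a move loses. This translation preserves $\Sigma^0_3\vee\Pi^0_3$ and the higher classes. It also preserves the oracles that compute winning strategies.

A *plan of depth $d$* is a function $\rho$ from the non-empty binary strings of length at most $d$ to $\{0,1\}$. We write $|\rho|=d$. A plan prescribes II's replies in the first $d$ rounds. Under inclusion the plans form a finitely branching tree whose infinite branches are II's strategies. For a strategy $f$, $f[d]$ is its restriction to depth $d$.

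A *$\beta$-model* is an $\omega$-model for which $\Pi^1_1$ statements are absolute. Let $\mathcal B$ be the minimum $\beta$-model of second-order arithmetic. It consists of the sets of numbers in the least level of the constructible hierarchy that satisfies ZF without the power set axiom.

**Proposition 1** *(1) [Mar75] In every Borel game one of the players has a winning strategy.*

*(2) (Friedman [Fri71], as sharpened by Martin; see [MS12, Hac17].) There is a $\Sigma^0_4$ game in which neither player has a winning strategy belonging to $\mathcal B$.*

**Proposition 2** *From an indexed family $\mathcal L$ and $a\in N\cup\{*\}$ one can effectively find a $\Sigma^0_5$ game such that an oracle computes a winning strategy for II iff it suffices to minimally $\mathbf{TxtBc}^a$-identify $\mathcal L$. For $a=0$ the game is in $\Sigma^0_3\vee\Pi^0_3$.*

Proof. Player I plays a text $T$ and II plays conjectures. Player II wins iff $\mathrm{Min}(\mathrm{content}(T))=\emptyset$ or almost all conjectures are correct. Winning strategies are then just successful learners.

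The relation $j\in\mathrm{Min}(\mathrm{content}(T))$ is $\Pi^0_2$, so the first alternative is $\Pi^0_3$. Correctness of one conjecture is $\Pi^0_2$ if $a=0$, and $\Sigma^0_3$ in general. The second alternative is therefore $\Sigma^0_3$ or $\Sigma^0_5$, respectively. ■

## 3 Main Results

### 3.1 Guessing problems

A *problem* is a relation $R\subseteq N\times N^N$. We read $R(j,x)$ as "$j$ is a correct answer for $x$". Its *domain* is the set of $x$ that have a correct answer. A function $g:\mathrm{SEQ}\to N$ *solves* $R$ if, for every $x$ in the domain, $R(g(x[n]),x)$ holds for almost all $n$. It solves $R$ *convergently* if in addition $g(x[n])$ converges for these $x$.

We first show that minimal concepts can express any such problem of low complexity. The descending chains in the construction come from Jain's example.

**Lemma 1** *From a $\Pi^0_2$ or $\Sigma^0_3$ problem $R$ one can effectively find an automatic family $\mathcal L$, **TxtEx**-identified by a machine, such that the following hold for every oracle $Z$.*

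*(1) If $R$ is given in $\Pi^0_2$ form, then $Z$ suffices to minimally **TxtBc**-identify $\mathcal L$ iff $Z$ computes a solution of $R$. The same holds for **TxtEx** and convergent solutions.*

*(2) If $a\ge2$ or $a=*$, then $Z$ suffices to minimally $\mathbf{TxtBc}^a$-identify $\mathcal L$ iff $Z$ computes a solution of $R$.*

Proof. Write $R(j,x)\Leftrightarrow(\exists m)Q(j,m,x)$ with $Q\in\Pi^0_2$. In case (1), let $Q$ be independent of $m$. Code $x$ by the bit sequence $0^{x(0)}10^{x(1)}1\cdots$. The statement "$\xi$ codes an $x$ with $Q(j,m,x)$" has the form $(\forall n)(\exists s)\theta(j,m,n,\xi[s])$ with $\theta$ recursive.

Take a Turing machine, with several tapes and heads, that receives and stores one bit of $\xi$ at each step. It searches for the witnesses $s$ for all triples $(j,m,n)$. On finding one, it *displays* $(j,m,n)$ by entering a special state with $j,m,n$ written in unary on three tapes.

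Write the configuration after $t$ steps as a string $\gamma_t(\xi)$ of length $t+1$, with the tapes on parallel tracks. The *run* of $\xi$ is $\{\gamma_t(\xi)\mid t\in N\}$. The successor relation on configurations, allowing either value of the next bit, is automatic.

Let $U$ be the set of non-empty strings over the alphabet of configurations. A pair $(u,v)\in U^2$ is a *clash* if one of the following holds:

- $|u|=|v|$ and $u\neq v$;
- $|v|=|u|+1$ and $v$ is not a successor of $u$;
- $u=v$ has length 1 and is not the initial configuration.

The runs are exactly the subsets of $U$ that contain no clash and have a string of every positive length.

A *label* $j$ is a number or a clash. For a label $j$, $m\in N$ and an integer $n$, define $H_{j,m,n}\subseteq U$ as follows.

- If $j\in N$ and $n<0$, it is the set of strings in $U$ of length $-n$.
- If $j\in N$ and $n\ge0$, it is the set of configurations displaying $(j,m,n)$.
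- If $j=(u,v)$, it is $\{u\}$ for $n<0$ and $\{v\}$ for $n\ge0$.

Over a fresh alphabet take distinct *tags* $z_{j,m}$ and *pads* $p_{j,m,n,r}$, $r\in N$. Let $\mathcal L$ consist of the languages

$$A_{j,m}=U\cup\{z_{j,m}\}\cup\{p_{j,m',n,r}\mid m',n,r\text{ arbitrary}\},$$

$$B_{j,m,n,r}=(U-H_{j,m,n})\cup\{z_{j,m}\}\cup\{p_{j,m,n,r'}\mid r'\ge r\}.$$

Indices, tags and pads are written with their subscripts on parallel tracks and numbers in signed unary. This makes $\mathcal L$ automatic. The only proper inclusions in $\mathcal L$ are those in the chains

$$A_{j,m}\supset B_{j,m,n,0}\supset B_{j,m,n,1}\supset\cdots.$$

**Claim 1** *(1) Suppose $L$ contains no pad. Then no $B$-language is a minimal concept of $L$. The language $A_{j,m}$ is one iff $L\subseteq A_{j,m}$ and $L$ meets every $H_{j,m,n}$.*

*(2) Suppose $L\subseteq U$ contains no clash. Then $A_{j,m}$ is a minimal concept of $L$ iff $j\in N$ and $L$ is the run of the code of some $x$ with $Q(j,m,x)$.*

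*(3) $A_{j,m}=^2A_{j,m'}$ for all $m'$. Every other member of $\mathcal L$ differs from $A_{j,m}$ on infinitely many strings.*

Proof. If $L$ has no pad and lies in $B_{j,m,n,r}$, then it lies in $B_{j,m,n,r+1}$. If moreover $L\subseteq A_{j,m}$, then $L\subseteq B_{j,m,n,r}$ iff $L$ misses $H_{j,m,n}$. This gives (1). Part (2) follows from (1) and the choice of the sets $H_{j,m,n}$. For (3), compare the pads. □

Given a solution $g$ of $R$, let $\mathbf M(\sigma)$ use the first applicable rule.

1. Suppose $\sigma$ contains a pad, the first being $p_{j,m,n,r}$. If some $B_{j,m,n,r'}$ with $r'\le r$ contains $\mathrm{content}(\sigma)$, output the one with the largest $r'$. Otherwise output $A_{j,m'}$, where $z_{j,m'}$ is the first tag with label $j$ in $\sigma$, and $m'=0$ if there is none.
2. If $\sigma$ contains a tag, the first being $z_{j,m}$, output $A_{j,m}$.
3. If $\sigma$ contains a clash, output $A_{j,0}$ for the first clash $j$ to appear.
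4. If the longest string in $\sigma$ is a configuration, decode the initial segment $x[n]$ stored in it and output $A_{g(x[n]),0}$. Otherwise output $\bot$.

Let $L$ have a minimal concept. If $L$ contains a pad, rule 1 converges to the smallest $B$-language containing $L$, if there is one. If there is none, it converges to an $A$-language containing $L$, which is then minimal. Every member of $\mathcal L$ contains a pad, so rule 1 alone gives a machine that **TxtEx**-identifies $\mathcal L$.

If $L$ has no pad but has a tag or a clash, rule 2 or 3 converges to a minimal concept by Claim 1(1).

In the remaining case $L$ is the run of the code of some $x$ in the domain of $R$. By Claim 1, in both parts of the lemma, a conjecture is correct for $L$ iff it is some $A_{j,m}$ with $R(j,x)$. So rule 4 succeeds, and it converges if $g$ does.

Conversely, let $\mathbf M$ be a successful learner. Given $x[n]$, feed $\mathbf M$ the configurations $\gamma_0,\gamma_1,\dots$ that $x[n]$ determines. Answer $j$ if $\mathbf M$ outputs some $A_{j,m}$ with $j\in N$, and answer $0$ otherwise. By the same description of the correct conjectures, this solves $R$, and it does so convergently if $\mathbf M$ converges. ■

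### 3.2 Identification with anomalies

The next theorem is the converse of Proposition 2 for $a\geq 2$.

**Theorem 1** *From a $\Sigma^0_5$ game $G$ one can effectively find an automatic family $\mathcal L$, **TxtEx**-identified by a machine, with the following property. For every oracle $Z$, and for $a\ge2$ or $a=*$, $Z$ suffices to minimally $\mathbf{TxtBc}^a$-identify $\mathcal L$ iff $Z$ computes a winning strategy for II in $G$.*

Proof. By Lemma 1 it is enough to give a $\Sigma^0_3$ problem whose solutions are computed by the same oracles as the winning strategies.

We first need a $\Pi^0_3$ relation $K$ such that

$$y\notin G\iff K(r,y)\text{ holds for infinitely many }r.$$

Write the complement of $G$ as $\{y\mid(\forall k)(\exists m)(\forall l)\,\eta(k,m,l,y)\}$ with $\eta\in\Sigma^0_2$. Call $(m,l_0,\dots,l_{m-1})$ a *certificate* for $k$ if $(\forall l)\eta(k,m,l,y)$ holds and, for each $m'<m$, $l_{m'}$ is the least $l$ for which $\eta(k,m',l,y)$ fails. This is a $\Pi^0_3$ condition. Each $k$ has at most one certificate, and it has one iff $(\exists m)(\forall l)\eta(k,m,l,y)$. Let $K(r,y)$ say that $r$ codes a list of certificates for $0,\dots,k$, for some $k$.

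The answers of our problem are plans. An input $x$ is read as a sequence of *entries* $x(n)=(i_n,\rho_n,b_n)$, consisting of a *level* $i_n\in N$, a plan $\rho_n$ and a bit $b_n$. A position $n$ is a *tip* if $i_{n'}>i_n$ for all $n'>n$.

Suppose $\liminf_n i_n=i$ is finite. Let $n_0<n_1<\cdots$ be the positions of level $i$ that follow all positions of smaller level. If $\rho_{n_0}\subset\rho_{n_1}\subset\cdots$, we say that $x$ *describes a play at level $i$*. In that case let $f_x$ be the union of these plans. Let $y_x$ be the play in which I plays $b_{n_0},b_{n_1},\dots$ and II follows $f_x$.

Call a plan $\rho$ *wrong* for $x$ if one of the following holds.

(W1) The levels $i_n$ are eventually constant, with value at least $|\rho|$.

(W2) $\rho=\rho_n$ for some tip $n$, and $\rho$ is incomparable with $\rho_{n'}$ for every tip $n'<n$.

(W3) $x$ describes a play at some level $i\le|\rho|$, and $\rho=\rho_{n_r}$ for some $r$ with $K(r,y_x)$.

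Let $R(\rho,x)$ hold iff $\rho$ is not wrong for $x$.

Conditions (W1) and (W2) are $\Sigma^0_2$. In (W3) both $i$ and $r$ are bounded by $|\rho|$. The statement $\liminf_n i_n=i$ is a conjunction of a $\Sigma^0_2$ and a $\Pi^0_2$ statement. When it holds, there is a unique least position from which no level is below $i$. That position has a $\Pi^0_1$ definition, so we may quantify over it universally. The $n_r$ and $y_x$ are computable from it and $x$. Hence (W3) is $\Pi^0_3$, and $R$ is $\Sigma^0_3$.

**Claim 2** *Every $x$ is in the domain of $R$. If $f$ is a winning strategy for II, then $g(x[n])=f[n]$ solves $R$.*

Proof. Let $f$ be any strategy. Only finitely many plans satisfy (W1). Distinct plans satisfying (W2) are incomparable, so at most one $f[n]$ does. Therefore, if infinitely many $f[n]$ are wrong, infinitely many satisfy (W3). In that case $f=f_x$, and $K(r,y_x)$ holds for infinitely many $r$. So $y_x$ is a play that II loses while following $f$.

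This cannot happen if $f$ is winning. Nor can it happen if $f_x$ is undefined or $f\ne f_x$, so every $x$ has a correct answer. □

**Claim 3** *Every solution $g$ of $R$ computes a winning strategy for II.*

Proof. An *$i$-extension* of a finite sequence $u$ is obtained by appending finitely many entries, possibly none, of level at least $i$. We have:

$(*)$ For all $u,i,d$ there is an $i$-extension $v$ of $u$ with $|g(v)|>d$.

Indeed, continue $u$ forever with an entry of level $\max(i,d)$. By (W1), all plans of depth at most $d$ are wrong for the resulting input.

We now try to defeat $g$. Let $u_0$ be empty and $d_0=0$. Given $u_i$ and $d_i$, suppose there are an $i$-extension $v$ of $u_i$ and a bit $b$ such that

- $|g(v)|>d_i$, and
- no $(i+1)$-extension $w$ of $v\diamond(i,g(v),b)$ has $g(w)\supset g(v)$.

Then put $u_{i+1}=v\diamond(i,g(v),b)$, $\pi_i=g(v)$ and $d_{i+1}=|\pi_i|$. If there are no such $v$ and $b$, stop.

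Suppose the construction never stops, and let $x=\bigcup_iu_i$. The tips of $x$ are exactly the last positions of $u_1,u_2,\dots$, and they carry the plans $\pi_0,\pi_1,\dots$. For $i<i'$, the plan $\pi_{i'}$ is deeper than $\pi_i$. It is also the value of $g$ on an $(i+1)$-extension of $u_{i+1}$, so it does not extend $\pi_i$. Hence the $\pi_i$ are pairwise incomparable, and all are wrong by (W2). But $g$ outputs each of them on $x$, a contradiction.

So the construction stops at some $i$. By $(*)$, fix an $(i+1)$-extension $v_0$ of $u_i$ with $|g(v_0)|>d_i$. Player II now proceeds as follows. In round $r$, after I has played $b_0,\dots,b_r$:

1. Reply as the plan $g(v_r)$ prescribes.
2. Search for an $(i+1)$-extension $v_{r+1}$ of $v_r\diamond(i,g(v_r),b_r)$ with $g(v_{r+1})\supset g(v_r)$.

By induction, $v_r$ is an $i$-extension of $u_i$ and $|g(v_r)|>d_i+r$. So the reply is defined. The search succeeds because the construction stopped at $i$. Thus this is a $g$-recursive strategy.

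Let $y$ be a play according to it, and let $x=\bigcup_rv_r$. If $i>0$, then $u_i$ ends with an entry of level $i-1$. After $u_i$ all levels are at least $i$, and the entries of level $i$ are exactly the $(i,g(v_r),b_r)$. So $x$ describes a play at level $i$, with $\rho_{n_r}=g(v_r)$ and $y_x=y$.

If $y\notin G$, then infinitely many $g(v_r)$ are wrong by (W3). This is impossible, since $g$ solves $R$. Hence $y\in G$. □

Claims 2 and 3 complete the proof. ■

**Corollary 1** *There is an automatic family $\mathcal L$, **TxtEx**-identified by a machine, such that*

*(1) ZFC proves that $\mathcal L$ is minimally $\mathbf{TxtBc}^2$-identifiable;*

*(2) no learner in $\mathcal B$ minimally $\mathbf{TxtBc}^*$-identifies $\mathcal L$;*

*(3) second-order arithmetic, even with all true $\Pi^1_2$ sentences added, does not prove that $\mathcal L$ is minimally $\mathbf{TxtBc}^*$-identifiable.*

Proof. Let $G_0$ be the game of Proposition 1(2). In the game $G$, player II first chooses which side to take in $G_0$, and then $G_0$ is played. The game $G$ is $\Sigma^0_5$, and II wins it by Proposition 1(1). A winning strategy in $G$ computes a winning strategy for one side of $G_0$, so none belongs to $\mathcal B$.

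Apply Theorem 1 to $G$. This gives (1). It also gives (2), since $\mathcal B$ is closed under Turing reducibility. Success of a given learner is a $\Pi^1_1$ statement, so $\mathcal B$ satisfies "$\mathcal L$ has no successful learner". Every true $\Pi^1_2$ sentence holds in every $\beta$-model, and (3) follows. ■

### 3.3 Identification without anomalies

Without anomalies we are limited to $\Pi^0_2$ problems, so condition (W3) is not available. A priority argument takes its place.

**Theorem 2** *From a game $G\in\Sigma^0_3\vee\Pi^0_3$ one can effectively find an automatic family $\mathcal L$, **TxtEx**-identified by a machine, that is minimally **TxtBc**-identifiable iff II has a winning strategy in $G$. Every winning strategy for II computes a successful learner.*

Proof. A $\Sigma^0_3$ set can be written as $\{y\mid\theta(k,y[t])$ holds for some $k$ and infinitely many $t\}$, with $\theta$ recursive. Let $c(q)$ be the least $k\le|q|$ with $\theta(k,q)$, or $|q|$ if there is none. The set then becomes $\{y\mid\liminf_tc(y[t])<\infty\}$. Hence there are recursive $c,c'$ such that

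$$y\notin G\iff \lim_tc(y[t])=\infty\ \text{ and }\ \liminf_tc'(y[t])<\infty.\tag{1}$$

The answers are again plans. An input is now read as $x(n)=(\tau(n),\rho_n)$, where the bits $\tau(n)$ code a strategy $\tau$ for I and the $\rho_n$ are plans. Let $y_n$ be the play of $|\rho_n|$ rounds in which I follows $\tau$ and II follows $\rho_n$. Write $\tau*f$ for the infinite play of $\tau$ against a strategy $f$.

For each $k$, define the *$k$-stages* by induction on $n$. The number $n$ is a $k$-stage if $y_n$ has an initial segment $q$ with $c'(q)\le k$ that is longer than $y_{n'}$ for every earlier $k$-stage $n'$. The depths $|\rho_n|$ strictly increase along the $k$-stages.

For each $k$ we keep a stack of $k$-stages, initially empty. Suppose it is $n_0,\dots,n_{h-1}$ when the $k$-stage $n$ arrives. We say that $n$ *injures* position $i<h$ if $\rho_{n_i}\subset\rho_n$ and $c(q)\le i$ for some $q$ with $y_{n_i}\subset q\subseteq y_n$. Let $i$ be the least injured position, or $h$ if there is none. The new stack is $n_0,\dots,n_{i-1},n$.

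Let $F_k$ be the set of $k$-stages that are never removed from this stack, and let

$$W=\{\rho_n\mid(\exists k)[\,n\in F_k\text{ and, for all }k'<k,\text{ no }k'\text{-stage follows }n\,]\}.$$

Let $R(\rho,x)$ hold iff one of the following holds.

(R1) $|\rho|>|\rho_n|$ for all $n$.

(R2) $\rho\notin W$, and for some $k\le|\rho|$ there are infinitely many $k$-stages.

Membership in $W$ is $\Sigma^0_2$, so $R$ is $\Pi^0_2$. If some $k$ has infinitely many stages, let $k^*$ be the least such $k$. Then (R1) never holds. Values $k>k^*$ contribute nothing to $W$, and values $k<k^*$ contribute finitely much. So

$$W=^*\{\rho_n\mid n\in F_{k^*}\}.\tag{2}$$

**Claim 4** *If $f$ is a winning strategy for II, then $g(x[n])=f[n]$ solves $R$.*

Proof. Let $x$ be in the domain of $R$. If the depths $|\rho_n|$ are bounded, almost all $f[n]$ satisfy (R1). Otherwise $k^*$ exists, and it is enough to show that only finitely many $f[n]$ lie in $W$.

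Suppose not. By (2), the set $E=\{n\in F_{k^*}\mid\rho_n\subset f\}$ is infinite. Let $y=\tau*f$. For $n\in E$, the play $y_n$ is an initial segment of $y$. The definition of $k^*$-stages therefore gives infinitely many $t$ with $c'(y[t])\le k^*$.

Let $n\in E$ occupy position $i$ of the stack. No later member of $E$ injures position $i$, although its plan extends $\rho_n$. Hence $c(y[t])>i$ for all $t>|y_n|$. Different members of $E$ occupy different positions, so $c(y[t])\to\infty$. By (1), $y\notin G$, which contradicts the choice of $f$. □

**Claim 5** *If I has a winning strategy, then $R$ has no solution.*

Proof. Let $\tau$ be winning for I, and let $g$ be arbitrary. Define $x$ recursively from this $\tau$ and $\rho_n=g(x[n])$.

If the depths $|\rho_n|$ are bounded, then $x$ is in the domain of $R$ by (R1). No $\rho_n$ satisfies (R1) or (R2), so $g$ fails.

Suppose the depths are unbounded. By König's lemma there is a strategy $f$ such that every $f[d]$ is extended by infinitely many $\rho_n$. Since $\tau*f\notin G$, there is a $k$ such that $c'(q)\le k$ for infinitely many initial segments $q$ of $\tau*f$. Each such $q$ is an initial segment of infinitely many $y_n$. So there are infinitely many $k$-stages, and $k^*$ exists.

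We show that $F_{k^*}$ is infinite. Suppose it has exactly $i$ elements. They occupy positions $0,\dots,i-1$. Once they are in place, the occupant of position $i$ is replaced infinitely often, each time by a stage that injures position $i$. The plans of the successive occupants form a strictly increasing chain, whose union is a strategy $f'$. The injuries give infinitely many initial segments $q$ of $\tau*f'$ with $c(q)\le i$. By (1), $\tau*f'\in G$, which contradicts the choice of $\tau$.

By (2), infinitely many of the answers $\rho_n$ lie in $W$, and so are incorrect. Also by (2), $W$ contains at most one plan of each large depth. So some plan satisfies (R2), and $x$ is in the domain of $R$. Thus $g$ fails. □

The theorem follows from Claims 4 and 5, Proposition 1(1) and Lemma 1. ■

**Corollary 2** *The set of automata presenting minimally **TxtBc**-identifiable families is many-one equivalent to $\mathrm{Win}(\Sigma^0_3\vee\Pi^0_3)$. For $\mathbf{TxtBc}^a$ with $a\ge2$ or $a=*$, it is many-one equivalent to $\mathrm{Win}(\Sigma^0_5)$. Some minimally **TxtBc**-identifiable automatic family has no hyperarithmetical learner.*

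Proof. The equivalences follow from Proposition 2 and Theorems 1 and 2.

Having a hyperarithmetical learner is a $\Pi^1_1$ property, by Kleene's theorem that $\Pi^1_1$ is closed under existential quantification over hyperarithmetical sets (see [Mos09]). But $\mathrm{Win}(\Sigma^0_3\vee\Pi^0_3)$ is $\Sigma^1_1$-hard, since II can be asked to play an infinite branch of a given recursive tree. So it is not $\Pi^1_1$, and the last assertion follows. ■

### 3.4 Convergence and reliability

We return to the two criteria compared by Jain. Besides Kleene's theorem, we use three standard facts.

(F1) Let $E\subseteq N^N$ be $\Sigma^1_1$, and let $P\subseteq N$ and $Q\subseteq N\times N^N$ be $\Pi^1_1$. Suppose every $T\in E$ has an $n\in P$ with $Q(n,T)$. Then the same holds with some hyperarithmetical subset of $P$ in place of $P$. (Apply $\Delta^1_1$ selection and then $\Sigma^1_1$ separation [Mos09].)

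(F2) The Gandy–Harrington topology, generated by the $\Sigma^1_1$ sets, refines the usual topology on $N^N$ and satisfies the Baire category theorem [HKL90].

(F3) Every hyperarithmetical set is recursive in some $Y\in\{0,1\}^N$ such that $\{Y\}$ is $\Pi^0_2$ [Sac90].

**Theorem 3** *The following are equivalent for an oracle $Z$.*

*(1) $Z$ suffices for every minimally **TxtEx**-identifiable indexed family.*

*(2) $Z$ suffices for every minimally **TxtEx**-identifiable automatic family.*

*(3) $Z$ computes every hyperarithmetical set.*

Proof. Clearly (1) implies (2).

Assume (2), and let $Y$ be as in (F3). Write $\{Y\}=\{x\in N^N\mid(\forall n)(\exists t)\theta(n,x[t])\}$ with $\theta$ recursive. Let $R(0,x)$ mean $x=Y$, and let $R(n+1,x)$ mean $(\forall t)\neg\theta(n,x[t])$. This is a $\Pi^0_2$ problem whose domain is $N^N$. It has a convergent solution: answer $0$ as long as the input agrees with $Y$, and afterwards give the least positive answer not yet refuted.

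By Lemma 1 and (2), $R$ has a $Z$-recursive solution $g$. Choose $t_0$ with $g(Y[t])=0$ for all $t\ge t_0$. Consider the binary sequences $x$ extending $Y[t_0]$ such that $g(x[t])=0$ for all $t\ge t_0$. They are the branches of a $Z$-recursive binary tree, and $Y$ is the only one. Hence $Y\le_TZ$, which proves (3).

To see that (3) implies (1), let $\mathbf M$ minimally **TxtEx**-identify $\mathcal L$. We find a hyperarithmetical learner. Let $D_j$ be the set of texts $T$ with $j\in\mathrm{Min}(\mathrm{content}(T))$, and let $D=\bigcup_jD_j$. For $S\subseteq\mathrm{SEQ}$, let $[S]$ be the closed set of texts all of whose initial segments lie in $S$. Call $(S,j)$ *safe* if $[S]\cap D\subseteq D_j$.

**Claim 6** *Every $T\in D$ lies in $[S]$ for some safe pair $(S,j)$ with $S$ hyperarithmetical.*

Proof. Let $E$ be the set of $T\in D$ for which this fails. It is $\Sigma^1_1$ by Kleene's theorem. Suppose it is non-empty.

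For $j,n\in N$, let $C_{j,n}$ be the closed set of texts on which $\mathbf M$ outputs $j$ from time $n$ on. These sets cover $D$, and $C_{j,n}\cap D\subseteq D_j$. By (F2), some non-empty $\Sigma^1_1$ set $E'\subseteq E$ lies in a single $C_{j,n}$.

Let $P$ be the $\Pi^1_1$ set of finite sequences that no text in $E'$ extends. Every text in $D-D_j$ lies outside the closed set $C_{j,n}$, and so has an initial segment in $P$. By (F1), there is a hyperarithmetical $P'\subseteq P$ with the same property. Put $S=\mathrm{SEQ}-P'$. Then $(S,j)$ is safe and $E'\subseteq[S]$, which contradicts $E'\subseteq E$. □

The pairs $(e,j)$ such that $e$ is an index of a hyperarithmetical set $S^e$ with $(S^e,j)$ safe form a $\Pi^1_1$ set. By Claim 6 and (F1), there is a hyperarithmetical set $V$ of such pairs for which the sets $[S^e]$ cover $D$.

On input $\sigma$, find the least $(e,j)\in V$ with code below $|\sigma|$ such that all initial segments of $\sigma$ lie in $S^e$. Output $j$, or $\bot$ if there is no such pair. This learner is hyperarithmetical. On $T\in D$ it settles on the least $(e,j)\in V$ with $T\in[S^e]$, and $j$ is correct by safety. ■

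**Theorem 4** *(1) Suppose some learner reliably, minimally **TxtBc**-identifies an indexed family $\mathcal L$. Then every high oracle suffices to reliably, minimally **TxtEx**-identify $\mathcal L$. If $\mathcal L$ is automatic, no oracle is needed.*

*(2) There is a reliably, minimally **TxtEx**-identifiable indexed family for which only high oracles suffice, even for reliable minimal **TxtBc**-identification.*

Proof. Call $(F,j)$ a *witness* for $L$ if $F$ is finite and non-empty, $F\subseteq L\subseteq L_j$, and $j\in\mathrm{Min}(F)$. In that case $j\in\mathrm{Min}(L)$.

(1) Let $\mathbf M$ be the given learner, and let $\mathrm{Min}(L)\ne\emptyset$. There is a non-empty $\sigma$ over $L$ such that $\mathbf M$ outputs an element of $\mathrm{Min}(L)$ on every extension of $\sigma$ over $L$. Otherwise we could build a text for $L$ with infinitely many errors.

Let $F=\mathrm{content}(\sigma)$. On a text for $F$ beginning with $\sigma$, the learner outputs $\bot$ only finitely often. By reliability $\mathrm{Min}(F)\neq\emptyset$, so $\mathbf M$ eventually outputs some $j\in\mathrm{Min}(F)\cap\mathrm{Min}(L)$. Thus every language with a minimal concept has a witness.

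The relation $j\in\mathrm{Min}(F)$ is $\Pi^0_2$. It therefore has a convergent approximation recursive in any given high oracle. For automatic families it is decidable.

On input $\sigma$, find the least pair $(F,j)$ with code below $|\sigma|$ such that $F\subseteq\mathrm{content}(\sigma)\subseteq L_j$ and the approximation at stage $|\sigma|$ says $j\in\mathrm{Min}(F)$. Output $j$ if the same pair was found at the previous step, and $\bot$ otherwise. If the target has a witness, this learner settles on the least one. If it outputs $\bot$ only finitely often, the pair stabilizes and is a witness. So the learner is successful and reliable.

(2) Let $W_e$ be the $e$-th recursively enumerable set. With distinct elements $z_e$, $p_{e,s,r}$ and $q_{e,t}$, take the family of all languages

$$A_e=\{z_e\}\cup\{p_{e,s,r}\mid s,r\in N\},$$

$$B_{e,s,r}=\{z_e\}\cup\{p_{e,s,r'}\mid r'\ge r\}\cup\{q_{e,t}\mid t>s,\ W_e\text{ grows at stage }t\}.$$

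Let $L$ have a minimal concept. If $L$ contains some $p_{e,s,r}$, only finitely many members contain that element. So some finite subset of $L$ is contained in the same members as $L$, and $L$ has a witness. Otherwise no $B$-language is minimal for $L$, so $L=\{z_e\}$ for some $e$, and again $L$ has a witness. The learner from (1) therefore identifies this family reliably.

Now $\{z_e\}$ has a minimal concept iff no $B_{e,s,r}$ lies in $A_e$, that is, iff $W_e$ is infinite. A successful reliable learner thus outputs $\bot$ finitely often on $z_e,z_e,\dots$ iff $W_e$ is infinite. If the learner is $Z$-recursive, the $\Pi^0_2$-complete set $\{e\mid W_e\text{ is infinite}\}$ is also $\Sigma^0_2$ in $Z$. Hence $\emptyset''\le_TZ'$. ■

Two questions remain open. We have not determined the complexity of the case of exactly one anomaly. We also do not know whether Theorem 2 can be strengthened, like Theorem 1, so that every successful learner computes a winning strategy.

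## 4 Acknowledgements

Several tools used above are due to others. Preventing a language from being minimal by an infinite descending chain is Jain's idea [Jai98]. The automaticity of configuration graphs is standard in the theory of automatic structures. The normal form with "infinitely many" goes back to Kreisel, Shoenfield and Wang [KSW60]. Claim 3 and Theorem 4(1) adapt the locking sequences of Blum and Blum [BB75]. Witnesses are a variant of the tell-tales of [Ang80], and related conditions appear in [FR13, HP26]. The proof of Claim 6 follows Louveau's method [Lou80]. Theorem 4 parallels the theorem of Adleman and Blum [AB91] that the high oracles are those which identify all recursive functions.

## References

[AB91] L. Adleman and M. Blum. Inductive inference and unsolvability. *Journal of Symbolic Logic*, 56:891–900, 1991.

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

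[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[Ber14] A. Beros. Learning theory in the arithmetic hierarchy. *Journal of Symbolic Logic*, 79:908–927, 2014.

[BHM+19] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1:44–48, 2019.

[BHM+21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *Symposium on Theory of Computing*, 2021.

[CL82] J. Case and C. Lynes. Machine inductive inference and language identification. In *Automata, Languages and Programming*, LNCS 140, pages 107–115, 1982.

[FR13] D. Freydenberger and D. Reidenbach. Inferring descriptive generalisations of formal languages. *Journal of Computer and System Sciences*, 79:622–639, 2013.

[Fri71] H. Friedman. Higher set theory and mathematical practice. *Annals of Mathematical Logic*, 2:325–357, 1971.

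[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[Hac17] S. Hachtman. Calibrating determinacy strength in levels of the Borel hierarchy. *Journal of Symbolic Logic*, 82:510–548, 2017.

[HKL90] L. Harrington, A. Kechris, and A. Louveau. A Glimm–Effros dichotomy for Borel equivalence relations. *Journal of the American Mathematical Society*, 3:903–928, 1990.

[HP26] M. M. Høgsgaard and C. Pabbaraju. Agnostic language identification and generation. arXiv:2601.23258, 2026.

[Jai98] S. Jain. Minimal concept identification and reliability. *International Journal of Foundations of Computer Science*, 9, 1998.

[JKWZ03] S. Jain, E. Kinber, R. Wiehagen, and T. Zeugmann. On learning of functions refutably. *Theoretical Computer Science*, 298:111–143, 2003.

[JLS12] S. Jain, Q. Luo, and F. Stephan. Learnability of automatic classes. *Journal of Computer and System Sciences*, 78:1910–1927, 2012.

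[KN95] B. Khoussainov and A. Nerode. Automatic presentations of structures. In *Logic and Computational Complexity*, LNCS 960, pages 367–392, 1995.

[KSW60] G. Kreisel, J. Shoenfield, and H. Wang. Number theoretic concepts and recursive well-orderings. *Archiv für mathematische Logik und Grundlagenforschung*, 5:42–64, 1960.

[KY95] S. Kobayashi and T. Yokomori. On approximately identifying concept classes in the limit. In *Algorithmic Learning Theory*, LNAI 997, 1995.

[Lou80] A. Louveau. A separation theorem for $\Sigma^1_1$ sets. *Transactions of the American Mathematical Society*, 260:363–378, 1980.

[Mar75] D. A. Martin. Borel determinacy. *Annals of Mathematics*, 102:363–371, 1975.

[Min76] E. Minicozzi. Some natural properties of strong identification in inductive inference. *Theoretical Computer Science*, 2:345–360, 1976.

[Mos09] Y. Moschovakis. *Descriptive Set Theory*, second edition. American Mathematical Society, 2009.

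[MS12] A. Montalbán and R. Shore. The limits of determinacy in second-order arithmetic. *Proceedings of the London Mathematical Society*, 104:223–252, 2012.

[Muk94] Y. Mukouchi. Inductive inference of an approximate concept from positive data. In *Algorithmic Learning Theory*, LNAI 872, pages 484–499, 1994.

[Sac90] G. Sacks. *Higher Recursion Theory*. Springer-Verlag, 1990.
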